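\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Limits of Weight Distributions and Trial Sets in Counting Uncorrectable Errors of Weight Half the Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Consider a binary linear code with minimum distance $d\ge3$. Let $t=\lceil d/2\rceil$, and let $N$ be the number of codewords of weight $2t-1$ or $2t$.
The number of uncorrectable errors of weight $t$ is at most $\binom{2t-1}{t}N$, and Yasunaga and Fujiwara showed that this is nearly exact when $N$ is much smaller than $\binom{2t-1}{t}$.
We show that without any condition the number is at least $\binom{2t-1}{t}N^{t/(t+1)}$.
For every fixed $d$ and infinitely many $N$, two codes with exactly the same weight distribution are constructed.
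One attains the upper bound, and the other attains the lower bound within a factor depending only on $d$.
Thus the whole weight distribution leaves a worst-case uncertainty of order exactly $N^{1/(t+1)}$.
For fixed $g\ge2$, a factor of order $N^{1/(t+1+3g)}$ remains between codes with the same joint weight enumerator of genus $g$.
If only the codewords in a best trial set are counted, the coefficient $\binom{2t-1}{t}$ can be replaced by $1$ in an unconditional lower bound, and by nothing larger.
\end{abstract}

\section{Introduction}

Minimum distance decoding of a binary linear code $C$ corrects one error in each coset.
If $C$ has minimum distance $d$, the lightest errors that are not corrected have weight $t=\lceil d/2\rceil$.
Let $e(C)$ be their number.
On a binary symmetric channel with crossover probability $p\to0$, the decoding error probability is asymptotic to $e(C)p^t$.

Helleseth, Kl\o ve, and Levenshtein~\cite{hkl} bounded $e(C)$ by means of larger halves and trial sets.
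Put $b=\binom{2t-1}{t}$, and let $N(T)$ be the number of codewords of weight $2t-1$ or $2t$ in $T\subseteq C$.
Their bound is $e(C)\le bN(T)$ for every trial set $T$, and in particular $e(C)\le bN(C)$.
Yasunaga and Fujiwara~\cite{yf08,yf10} estimated the overlap between the larger halves of two codewords.
Their results give
\[
e(C)\ge (b-N(T)+1)N(T)\quad\text{if } N(T)\le b,
\]
and the condition can be relaxed by a factor of about two for even $d$ and $T=C\setminus\{0\}$.
This determines $e(C)$ asymptotically for Reed--Muller codes of fixed order and for random linear codes.
For a fixed $d$, however, only bounded values of $N(T)$ are covered.

One may hope to remove the condition by using the remaining weights of the code, by choosing a better trial set, or by examining overlaps of more than two codewords.
In this paper we study the limits of these three approaches for each fixed $d\ge3$.

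We first prove that $e(C)\ge bN(C)^{t/(t+1)}$ for every code, in a slightly stronger form that is exact for the Hamming and Golay codes.
The main result is that a single weight distribution can be shared by a code that attains the upper bound $bN(C)$ and a code that attains this lower bound within a constant factor.
For $d=3$ and $d=4$, the stronger form is attained exactly.
The two codes are explicit, and their values of $e$ differ by a factor of order $\sqrt n$, where $n$ is the length.

For trial sets, we show that $e(C)\ge\min_T N(T)$, and that the ratio of the two sides can be arbitrarily close to one for every $d\ge3$.
Hence the upper bound of~\cite{hkl} can be too large by nearly the factor $b$ for all trial sets at once.
For overlaps of up to $g$ codewords, with $g\ge2$ fixed, we construct codes with the same joint weight enumerator of genus $g$ whose values of $e$ differ by a factor of order at least $N(C)^{1/(t+1+3g)}$.
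All the constructions keep $d$ fixed and let the length grow.

It has long been known that the weight distribution does not determine the coset structure.
The doubly even self-dual codes $e_8\oplus e_8$ and $d_{16}^+$ have the same weight distribution~\cite{ms}, and a direct count gives $e=42$ and $e=63$.
Britz and Rutherford~\cite{br} showed that even the Tutte polynomial does not determine the covering radius, and Kaplan~\cite{kaplan} gave examples separating weight enumerators of different orders.
We are not aware of an earlier pair for which the ratio of the values of $e$ is unbounded.
Lower bounds on the error probability that use the weight distribution and pairwise overlaps are studied in~\cite{cm,bm}.

Two ideas are borrowed.
The proof of the lower bound uses an entropy lemma that Chao and Yu~\cite{cy} found for the Kruskal--Katona theorem.
The pairs of codes exchange one large subspace for many small ones that cover it.
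The same exchange underlies the counterexamples of Wood~\cite{wood} and Dyshko~\cite{dyshko} to the MacWilliams extension theorem for module alphabets and additive codes.

Section~\ref{sec:pre} contains the definitions and two counting lemmas.
Weight distributions are treated in Section~\ref{sec:wd} and trial sets in Section~\ref{sec:trial}.
Section~\ref{sec:gen} extends the construction to joint weight enumerators and to errors of larger weight.

\section{Larger Halves, Trial Sets, and Cosets}\label{sec:pre}

All codes are binary and linear.
A vector is identified with its support, and $w(v)$ is its weight.
Write $u\prec v$ if $w(u)<w(v)$, or if the weights are equal and $u$ is lexicographically smaller.
The least vector in the coset $v+C$ is its \emph{leader} and is denoted by $v^*$.
An error $v$ is \emph{uncorrectable} if $v\ne v^*$, and $E^1_i(C)$ is the set of uncorrectable errors of weight $i$.
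These errors have a monotone structure: every superset of an uncorrectable error is uncorrectable (see~\cite{hkl}).
Let $M^1(C)$ be the set of uncorrectable errors that are minimal under inclusion.

A \emph{larger half} of a nonzero codeword $c$ is a vector $v$ that is minimal under inclusion subject to $v+c\prec v$.
It satisfies
\begin{equation}\label{eq:lh}
v\subseteq c,\qquad w(c)\le 2w(v)\le w(c)+2
\end{equation}
by~\cite[proof of Theorem~1]{hkl}.
A set $T\subseteq C\setminus\{0\}$ is a \emph{trial set} if every member of $M^1(C)$ is a larger half of some member of $T$.

From now on we fix $t\ge2$ and $b=\binom{2t-1}{t}$.
For any code $C$ with minimum distance at least $2t-1$, we put $e(C)=|E^1_t(C)|$.
A codeword is \emph{light} if its weight is $2t-1$ or $2t$, so that $N(T)$ counts the light codewords in $T$.
A vector is \emph{short} if its weight is $t-1$ or $t$.
The number of short vectors in a coset $D$ is denoted by $m(D)$.
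Implied constants may depend on $t$ and on the other parameters that are held fixed.
\medskip
\begin{lemma}\label{lem:coset}
Let $C$ have minimum distance at least $2t-1$.
The short vectors in a coset are pairwise disjoint, and
\[
e(C)=\sum_D (m(D)-1),\qquad bN(C)=\sum_D\binom{m(D)}{2},
\]
where $D$ runs over the cosets with $m(D)\ge2$.
In particular $e(C)\le bN(C)$, with equality if and only if no coset contains three short vectors.
Adding an overall parity bit preserves these cosets, the numbers $m(D)$, $e(C)$, and $N(C)$.
\end{lemma}
\medskip
\begin{IEEEproof}
Two distinct short vectors that intersect are at distance at most $2t-2$, so they lie in different cosets.
A coset with a vector of weight $t$ contains no vector of weight less than $t-1$, and any coset contains at most one vector of weight $t-1$.
Hence the leader of a coset with a vector of weight $t$ is short, and its other short vectors have weight $t$.
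This gives the first formula.

The pairs of short vectors in a common coset are the partitions of light codewords into two short vectors.
Each light codeword has $b=\frac12\binom{2t}{t}$ such partitions, which gives the second formula.

For the last assertion, append to each short vector the bit that makes its weight $t$.
This is a bijection onto the vectors of weight $t$, and it preserves the relation of lying in a common coset.
The extended code has minimum distance at least $2t$, so in its cosets with $m\ge2$ all short vectors have weight $t$.
\end{IEEEproof}
\medskip

We write $B^L$ for the direct sum of $L$ copies of a code $B$, and call the coordinates of one copy a \emph{block}.
\medskip
\begin{lemma}\label{lem:block}
Let $B$ have minimum distance at least $2t-1$, and let $C$ be a subcode of $B^L$.
Let $B_\ell\subseteq B$ consist of the codewords of $C$ supported in block $\ell$.
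Then $N(C)=\sum_\ell N(B_\ell)$ and $e(C)=\sum_\ell e(B_\ell)$.
\end{lemma}
\medskip
\begin{IEEEproof}
Since $2(2t-1)>2t$, every light codeword lies in one block.
A vector $v$ of weight $t$ is uncorrectable if and only if $v+c\prec v$ for some $c\in C$.
In that case $v$ and $v+c$ are disjoint short vectors, so $c$ is light and contains $v$.
\end{IEEEproof}

\section{Bounds from the Weight Distribution}\label{sec:wd}

\subsection{An Unconditional Bound}

The lower bound rests on the following lemma of Chao and Yu~\cite{cy}.
We include a proof for completeness.
Here $H$ is the Shannon entropy, and logarithms are to the base two.
\medskip
\begin{lemma}\label{lem:cy}
Let $X_1,\dots,X_{t+1}$ be exchangeable random variables on a finite set that always take distinct values.
Put $s_j=2^{H(X_j\mid X_1,\dots,X_{j-1})}$.
Then $s_j\ge s_{j+1}+1$ for $1\le j\le t$.
\end{lemma}
\medskip
\begin{IEEEproof}
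Let $\theta=1/(s_{j+1}+1)$.
Using an independent coin, set $Z=X_j$ with probability $\theta$ and $Z=X_{j+1}$ otherwise.
By exchangeability, $H(Z\mid X_1,\dots,X_{j-1})=\log s_j$.
Since $Z$ and $X_j$ determine the coin,
\begin{align*}
H(Z\mid X_1,\dots,X_j)&=h(\theta)+(1-\theta)\log s_{j+1}\\
&=\log(s_{j+1}+1),
\end{align*}
where $h$ is the binary entropy function.
Conditioning does not increase entropy, and the lemma follows.
\end{IEEEproof}
\medskip
\begin{theorem}\label{th:bound}
Let $C$ have minimum distance $d\ge3$, and put $t=\lceil d/2\rceil$ and $N=N(C)$.
Define the real number $x\ge 2t$ by $\binom{x}{t+1}=N\binom{2t}{t+1}$.
Then
\begin{equation}\label{eq:bound}
bN^{t/(t+1)}\le\binom{x-1}{t}\le e(C)\le bN.
\end{equation}
\end{theorem}
\medskip
\begin{IEEEproof}
By Lemma~\ref{lem:coset}, the last inequality holds and we may assume $d=2t$.
Choose a light codeword uniformly, and then choose a sequence $X_1,\dots,X_{t+1}$ of distinct points in it uniformly.
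Two light codewords share at most $t$ points.
The sequence is therefore uniform on a set of size
\[
N\binom{2t}{t+1}(t+1)!=x(x-1)\cdots(x-t).
\]
By the chain rule this number equals $s_1\cdots s_{t+1}$, and Lemma~\ref{lem:cy} gives $s_{t+1}\le x-t$.

Let $m\ge2$ be the number of short vectors in the coset of $\{X_1,\dots,X_t\}$.
Given $X_1,\dots,X_t$, the point $X_{t+1}$ is uniform on the union of the other $m-1$ short vectors.
Hence $\Ex\log(m-1)=\log(s_{t+1}/t)$.
The function $y\mapsto 1/(1+2^y)$ is convex for $y\ge0$, so
\[
\Ex\frac1m\ge\frac{1}{1+s_{t+1}/t}\ge\frac tx.
\]
A given vector of weight $t$ in a coset $D$ equals $\{X_1,\dots,X_t\}$ with probability $(m(D)-1)/(2bN)$.
Thus $\Ex(1/m)=e(C)/(2bN)$ by Lemma~\ref{lem:coset}, and
\[
e(C)\ge\frac{2t}{x}\,bN=\frac{t+1}{x}\binom{x}{t+1}=\binom{x-1}{t}.
\]
Finally, $N=\prod_{j=0}^t\frac{x-j}{2t-j}\ge(x/2t)^{t+1}$ gives the first inequality.
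\end{IEEEproof}
\medskip

For the extended Hamming code of length $q$, we have $x=q$ and $e(C)=\binom q2-(q-1)=\binom{q-1}{2}$.
For the extended Golay code, $x=24$ and $e(C)=\frac56\binom{24}{4}=\binom{23}{4}$.
So the middle inequality is an equality for these codes and for their punctured versions.

\subsection{Two Codes with the Same Weight Distribution}

The building block is a BCH code.
Let $q=2^r$, and put $P_j(z)=\sum_{\xi\in z}\xi^j$ for $z\subseteq\F_q$.
For $d=2t$, let $B$ be the extended primitive BCH code consisting of the sets $z\subseteq\F_q$ of even size with
\[
P_1(z)=\dots=P_{2t-2}(z)=0.
\]
For $d=2t-1$, let $B$ be this code punctured at the coordinate $0$.
In both cases define the $\F_2$-linear map
\[
\psi:B\to\F_q,\qquad \psi(z)=P_{2t-1}(z).
\]
\begin{lemma}\label{lem:bch}
For fixed $d\ge3$ and large $q$, the following hold.
\begin{enumerate}
\item $B$ has minimum distance $d$, $N(B)=\Theta(q^{t+1})$, and $e(B)\le\binom qt$.
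\item $\psi(z)\neq0$ for every light codeword $z$.
\item For every $a\in\F_q$, the subcode $B'=\psi^{-1}(\{0,a\})$ satisfies $e(B')=bN(B')$.
\end{enumerate}
\end{lemma}
\medskip
\begin{IEEEproof}
By the BCH bound~\cite{ms}, $B$ has minimum distance at least $d$, and $\ker\psi$ has minimum distance at least $2t+1$.
This proves 2).

Suppose $d=2t$.
Since $P_{2j}=P_j^2$, the $\binom qt$ vectors of weight $t$ lie in at most $q^{t-1}$ cosets.
Lemma~\ref{lem:coset} and convexity give
\[
bN(B)\ge\frac12\binom qt\left(\binom qt q^{1-t}-1\right)=\Omega(q^{t+1}).
\]
Also $N(B)\le\binom{q}{t+1}$, because $t+1$ points lie in at most one light codeword.
The bound on $e(B)$ is trivial.
By Lemma~\ref{lem:coset}, the same estimates hold for $d=2t-1$.
The extended code is invariant under translations of $\F_q$, so one of its light codewords contains $0$.
Hence the punctured code has a codeword of weight $2t-1$, and 1) is proved.

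If a coset of $B'$ contained three short vectors, their pairwise sums would be three light codewords with sum zero.
By 2), each of them has $\psi=a\ne0$, which contradicts the linearity of $\psi$.
Now 3) follows from Lemma~\ref{lem:coset}.
\end{IEEEproof}
\medskip

Index the blocks of $B^q$ by the elements of $\F_q$.
For $z=(z_a)_{a\in\F_q}\in B^q$, put
\[
S_0(z)=\sum_a\psi(z_a),\qquad S_1(z)=\sum_a a\,\psi(z_a),
\]
and define
\begin{align*}
C&=\{z\in B^q: S_1(z)=S_0(z)^2\},\\
C'&=\{z\in B^q: S_1(z)=0\}.
\end{align*}
Both codes are linear over $\F_2$, since squaring is additive.
\medskip
\begin{theorem}\label{th:pair}
Fix $d\ge3$, and let $q$ be a large power of two.
The codes $C$ and $C'$ have the same length $n=\Theta(q^2)$, the same weight distribution, and minimum distance $d$.
With $N=N(C)=N(C')=\Theta(q^{t+1})$,
\[
e(C)=bN,\qquad e(C')=\Theta\bigl(N^{t/(t+1)}\bigr).
\]
For $d=3$ and $d=4$, $e(C')$ equals the lower bound $\binom{x-1}{t}$ in~(\ref{eq:bound}).
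\end{theorem}
\medskip
\begin{IEEEproof}
For $z\in B^q$, let $s=S_0(z)$ and define $z'$ by $z'_a=z_{a+s}$.
The vector $z'$ is obtained by permuting the blocks of $z$, so it has the same weight.
Moreover $S_0(z')=s$ and
\[
S_1(z')=\sum_a(a+s)\psi(z_a)=S_1(z)+s^2.
\]
Thus $z\mapsto z'$ is a weight-preserving involution of $B^q$ that exchanges $C$ and $C'$.

We now apply Lemma~\ref{lem:block}.
The codewords of $C$ supported in block $a$ are the $z_a\in B$ with $a\psi(z_a)=\psi(z_a)^2$.
They form the subcode $\psi^{-1}(\{0,a\})$, so $e(C)=bN(C)$ by Lemma~\ref{lem:bch}.

For $C'$, the subcode in block $0$ is $B$.
The subcode in any other block is $\ker\psi$, which has no light codeword.
Hence $C'$ has minimum distance $d$, $N(C')=N(B)$, and $e(C')=e(B)\le\binom qt$.
Theorem~\ref{th:bound} supplies the matching lower bound.
For $d=3,4$, the code $B$ is the Hamming code or its extension, for which $e(B)=\binom{x-1}{2}$.
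\end{IEEEproof}
\medskip

For example, $d=4$ and $q=16$ give two codes of length $256$ and dimension $172$ with the same weight distribution.
Each has $140$ codewords of weight four.
The numbers of uncorrectable errors of weight two are $420$ and $105$.
By~(\ref{eq:bound}), these are the largest and the smallest values possible for any code with $d=4$ and $N=140$.

\subsection*{Remarks}

By Theorem~\ref{th:bound}, two codes with the same $d$ and $N$ have values of $e$ within a factor $N^{1/(t+1)}$ of each other.
Theorem~\ref{th:pair} attains this order.
Consequently, any upper and lower bounds on $e$ that are computed from the length and the weight distribution differ by a factor $\Omega(N^{1/(t+1)})$ for infinitely many $N$.
In the worst case, the remaining weights improve on the single number $N$ by at most a factor depending on $d$.

In terms of the length, $e(C)/e(C')=\Theta(\sqrt n)$.
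This is also the limit, as $p\to0$, of the ratio of the decoding error probabilities of the two codes.

\section{Bounds from Trial Sets}\label{sec:trial}

A trial set depends on the cosets of the code, and so it can reflect a difference that the weight distribution misses.
Let
\[
N^*(C)=\min\{N(T): T\text{ is a trial set for }C\}.
\]
The best upper bound available from~\cite{hkl} is $e(C)\le bN^*(C)$.
In this section we determine the best constant in the reverse inequality.

Call a light codeword \emph{forced} if it equals $u+v$, where $u\prec v$ are the only two short vectors in some coset.
Then $v\in M^1(C)$, and $u+v$ is the only codeword $c$ with $v+c\prec v$.
So a forced codeword belongs to every trial set.
Whether a codeword is forced does not depend on the order of the coordinates.

As an example with $d=4$, consider the $L\times L$ arrays with even rows and columns.
The light codewords are the $\binom L2^2$ rectangles, and each is forced by its two diagonals.
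The sides of the rectangles contribute only $O(L^3)$ further uncorrectable errors.
Hence $e(C)/N^*(C)\to1$, although $b=3$.
For general $d$, we obtain the same behavior by adding random parity checks to a BCH code.
\medskip
\begin{theorem}\label{th:trial}
Every code with minimum distance $d\ge3$ satisfies $e(C)\ge N^*(C)$.
For every $d\ge3$ and $\varepsilon>0$, there is a code with minimum distance $d$ such that
\[
e(C)<(1+\varepsilon)N^*(C)
\]
for every ordering of its coordinates.
\end{theorem}
\medskip
\begin{IEEEproof}
Let $T=\{y+y^*:y\in M^1(C)\}$.
Every proper subset of $y\in M^1(C)$ is a leader, so $y$ is a larger half of $y+y^*$.
Thus $T$ is a trial set.
Suppose that $c=y+y^*$ is light.
By~(\ref{eq:lh}), $y\subseteq c$, and either $w(y)=t$, or $w(y)=t+1$ and $w(c)=2t$.
In the second case take $u\subset y$ of weight $t$.
Then $u$ is a leader, and $v=c+u$ is an uncorrectable error of weight $t$ with $v^*=u$.
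In both cases $c=v+v^*$ for some $v\in E^1_t(C)$.
Therefore $N(T)\le e(C)$.

For the second assertion, first let $d=2t$.
Fix $k$ so large that $\eta=t^2(1-1/t)^k$ satisfies $(1+\varepsilon)(1-\eta)>1$.
Let $L$ tend to infinity through powers of four, and put
\[
q=L^{kt-1/2},\qquad \pi=(t!/L^t)^k.
\]
Then $q\pi=\Theta(L^{-1/2})$.
Take the code $B$ of Lemma~\ref{lem:bch} with this $q$.
Choose independent uniformly random maps $\lambda_1,\dots,\lambda_k:\F_q\to\{1,\dots,L\}$.
Let $C$ consist of the codewords of $B$ that meet every fiber of every $\lambda_j$ in an even number of points.

Call a $t$-set \emph{regular} if every $\lambda_j$ is injective on it.
A given $t$-set is regular with probability $1-O(1/L)$.
Let $u$ be regular, and let $v$ be another $t$-set in $u+B$.
Then $v\in u+C$ if and only if $\lambda_j(v)=\lambda_j(u)$ as sets for all $j$, and in that case $v$ is also regular.
The $t$-sets in $u+B$ are pairwise disjoint, so there are at most $q$ of them.
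Given the values of the $\lambda_j$ on $u$, the other $t$-sets fall into $u+C$ independently, each with probability $\pi$.

There are $U=bN(B)=\Theta(q^{t+1})$ pairs $\{u,v\}$ of $t$-sets in a common coset of $B$.
By Lemma~\ref{lem:coset}, $e(C)$ is at most the number of irregular $t$-sets plus the number of regular pairs in a common coset of $C$.
Since $U\pi=\Theta(q^tL^{-1/2})$,
\begin{equation}\label{eq:up}
\Ex\, e(C)\le O(q^t/L)+U\pi=(1+o(1))U\pi.
\end{equation}

Say that two points are \emph{linked} if some $\lambda_j$ takes the same value on them.
Call one of the $U$ pairs $\{u,v\}$ \emph{good} if $u$ is regular, $u$ and $v$ are the only $t$-sets in $u+C$, and every point of $u$ is linked to every point of $v$.
Condition on $u$ being regular and $v\in u+C$.
A third $t$-set lies in $u+C$ with probability at most $q\pi$.
The $\lambda_j$ define $k$ independent uniform bijections between $u$ and $v$, so some pair of points in $u\times v$ is unlinked with probability at most $\eta$.
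The number $G$ of good pairs therefore satisfies
\begin{equation}\label{eq:low}
\Ex\, G\ge(1-\eta-o(1))U\pi.
\end{equation}
By~(\ref{eq:up}) and~(\ref{eq:low}), for large $L$ some choice of the maps gives $e(C)<(1+\varepsilon)G$.
In particular $G>0$, and $C$ has minimum distance $2t$.

For a good pair, $u+v$ is forced.
Two points of $u+v$ are linked exactly when one is in $u$ and the other is in $v$, so the codeword determines the pair.
Hence $C$ has at least $G$ forced codewords, and $N^*(C)\ge G$ for every ordering.

For $d=2t-1$, puncture this code at a point of a light codeword.
Since all weights in $C$ are even, $C$ is the extension of the punctured code by a parity bit.
By the correspondence in Lemma~\ref{lem:coset}, $e$ and the number of forced codewords are unchanged.
\end{IEEEproof}
\medskip

Thus the coefficient $b-N(T)+1$ of~\cite{yf08} cannot be replaced by any constant greater than one in an unconditional statement.
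This holds for each $d\ge3$, even if both the trial set and the order of the coordinates are chosen optimally.

\section{Generalizations of the Construction}\label{sec:gen}

\subsection{Joint Weight Enumerators}

The \emph{joint weight enumerator of genus $g$} of a code of length $n$ is the polynomial
\[
J_g(C)=\sum_{c^1,\dots,c^g\in C}\ \prod_{i=1}^n X_{(c^1_i,\dots,c^g_i)}
\]
in variables indexed by $\F_2^g$.
It records how often each intersection pattern of $g$ codewords occurs, and it determines $J_1,\dots,J_{g-1}$.
For $g=1$ it is the ordinary weight enumerator.

Let $B$, $\psi$, and $q=2^r$ be as in Lemma~\ref{lem:bch}, and regard $\psi(z)$ as a column vector in $\F_2^r$.
For a list $\mathcal M=(M_1,\dots,M_L)$ of binary $2r\times r$ matrices, define
\[
C(\mathcal M)=\Bigl\{(z_1,\dots,z_L)\in B^L:\sum_\ell M_\ell\psi(z_\ell)=0\Bigr\}.
\]
Its subcode in block $\ell$ is $\psi^{-1}(\ker M_\ell)$.
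Put $\langle Z,M\rangle=\operatorname{tr}(Z^TM)$ and
\[
\widehat{\mathcal M}(Z)=\sum_\ell(-1)^{\langle Z,M_\ell\rangle}.
\]
The next lemma takes the place of the involution in Theorem~\ref{th:pair}.
\medskip
\begin{lemma}\label{lem:glue}
If $\widehat{\mathcal M}(Z)=\widehat{\mathcal M'}(Z)$ for all $Z$ of rank at most $g$, then $J_g(C(\mathcal M))=J_g(C(\mathcal M'))$.
\end{lemma}
\medskip
\begin{IEEEproof}
For a binary $g\times r$ matrix $V$ with rows $v_1,\dots,v_g$, let
\[
\Phi(V)=\sum_{z^1,\dots,z^g\in B}(-1)^{\sum_j v_j\psi(z^j)}\prod_i X_{(z^1_i,\dots,z^g_i)}.
\]
Expanding the defining condition of $C(\mathcal M)$ in characters, once for each of the $g$ codewords, gives
\[
J_g(C(\mathcal M))=2^{-2rg}\sum_{Y\in\F_2^{g\times2r}}\ \prod_\ell\Phi(YM_\ell).
\]
We have $\langle V,YM\rangle=\langle Y^TV,M\rangle$, and $Y^TV$ has rank at most $g$.
So, for each $Y$, the multisets $\{YM_\ell\}$ and $\{YM'_\ell\}$ have the same Fourier transform.
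They are therefore equal, and so are the two products.
\end{IEEEproof}
\medskip
\begin{theorem}\label{th:genus}
Fix $d\ge3$ and $g\ge2$.
For every large power of two $q$, there are codes $C$ and $C'$ of length $\Theta(q^{3g+2})$ and minimum distance $d$ with $J_g(C)=J_g(C')$ such that $N=N(C)=N(C')=\Theta(q^{t+1+3g})$ and
\[
e(C)=\Theta(N),\qquad e(C')=O\bigl(N^{1-1/(t+1+3g)}\bigr).
\]
\end{theorem}
\medskip
\begin{IEEEproof}
For $1\le\delta\le r$, there is a linear space of binary $2r\times r$ matrices of dimension $2r(r-\delta+1)$ whose nonzero members have rank at least $\delta$~\cite{delsarte}.
Let $\mathcal R$ be such a space with $\delta=g+2$.
We use three kinds of lists.
For each, we compute the average of $(-1)^{\langle Z,M\rangle}$ over its entries $M$, where $Z$ has rank $\rho\le g$.

The first is $\mathcal G=\mathcal R^\perp$, with $q^{2g+2}$ entries.
The average is $1$ if $Z=0$, and $0$ otherwise.

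The second is $\mathcal G_a=\{M\in\mathcal G:Ma=0\}$ for nonzero $a\in\F_2^r$.
It is the dual of $\mathcal R\oplus\{ya^T:y\in\F_2^{2r}\}$ and has $q^{2g}$ entries.
Since $Z+ya^T$ has rank at most $g+1$, the average is $1$ if $Z=ya^T$ for some $y$, and $0$ otherwise.

The third is the list $\mathcal L_k$ of the $q^{3k}$ products $PQ$ with $P\in\F_2^{2r\times k}$ and $Q\in\F_2^{k\times r}$, for $0\le k\le g$.
Here $\mathcal L_0$ consists of the zero matrix.
Averaging first over $Q$ shows that the average is $\Pr(Z^TP=0)=2^{-k\rho}$.

Since $g\ge2$, all these sizes divide $\Lambda=q^{3g}$.
Repeat each list so that it has exactly $\Lambda$ entries.
Define integers $f_k$ by
\[
f(y)=2(1-y)\prod_{j=2}^g(2^jy-1)=\sum_{k=0}^g f_ky^k,
\]
and let $\beta=f(1/2)$, which is a positive integer.
Let $\mathcal M$ consist of $\beta$ copies of every $\mathcal G_a$, together with $-f_k$ copies of $\mathcal L_k$ whenever $f_k<0$.
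Let $\mathcal M'$ consist of $\beta(q-1)$ copies of $\mathcal G$, together with $f_k$ copies of $\mathcal L_k$ whenever $f_k>0$.
A binary matrix of rank one has the form $ya^T$ for exactly one $a$.
Hence
\[
\frac{\widehat{\mathcal M}(Z)-\widehat{\mathcal M'}(Z)}{\Lambda}=
\begin{cases}
-f(1),&\rho=0,\\
\beta-f(1/2),&\rho=1,\\
-f(2^{-\rho}),&2\le\rho\le g,
\end{cases}
\]
and this is zero in each case.
By Lemma~\ref{lem:glue}, $C=C(\mathcal M)$ and $C'=C(\mathcal M')$ have the same $J_g$.
They have $\Theta(q\Lambda)$ blocks.
Every light $z\in B$ occurs in the blocks that come from $\mathcal G_{\psi(z)}$, so the minimum distance is $d$.

A fixed nonzero vector lies in the kernel of a fraction $q^{-2}$ of $\mathcal G$.
Thus at most a fraction $1/q$ of $\mathcal G$ has a nonzero kernel, and only $O(\Lambda)$ entries of $\mathcal M'$ have one.
Lemmas~\ref{lem:block} and~\ref{lem:bch} give
\[
N=O(\Lambda q^{t+1}),\qquad e(C')=O(\Lambda q^t).
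\]
Since $\mathcal R$ has no nonzero member of rank at most two, a fixed vector outside $\{0,a\}$ lies in the kernel of a fraction $q^{-2}$ of $\mathcal G_a$.
So at least a fraction $1-1/q$ of $\mathcal G_a$ has kernel exactly $\{0,a\}$.
Summing over $a$ and using the same two lemmas,
\[
e(C)\ge\beta\Lambda(1-1/q)\,bN(B)=\Omega(\Lambda q^{t+1}).
\]
Together with $e(C)\le bN$, these estimates prove the theorem.
\end{IEEEproof}
\medskip

By Theorem~\ref{th:bound}, the exponent $1/(t+1+3g)$ cannot be raised above $1/(t+1)$.
For fixed $g$, the ratio of these two exponents tends to one as $d$ grows.

\subsection{Errors of Larger Weight}

Yasunaga and Fujiwara~\cite{yf08} asked for good lower bounds on $|E^1_i(C)|$ for larger weights $i$.
Direct sums carry our examples to all weights up to the point where one of the two codes fails on almost every error.
\medskip
\begin{theorem}\label{th:large}
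For all $d\ge3$, $g\ge1$, and $K\ge1$, there are codes $A$ and $A'$ with minimum distance $d$ and $J_g(A)=J_g(A')$, and a weight $i_0$, such that
\[
|E^1_i(A)|\ge K|E^1_i(A')|\quad\text{for } t\le i\le i_0.
\]
Among the errors of weight $i_0$, the code $A$ corrects a fraction at most $1/K$, and $A'$ corrects a fraction at least $1-1/K$.
\end{theorem}
\medskip
\begin{IEEEproof}
By Theorem~\ref{th:pair} or~\ref{th:genus}, fix codes $C$ and $C'$ of length $n$ and minimum distance $d$ with the same $J_g$ and $e(C)\ge8K^2e(C')$.
Put $A=C^L$ and $A'=(C')^L$, and let $L\to\infty$.
Then $J_g(A)=J_g(C)^L=J_g(A')$.

A uniformly random error of weight $i$ contains a given $j$-set with probability $p_j=\binom ij/\binom{nL}{j}$.
These numbers satisfy $p_{t+1}\le p_t\,i/(nL)$ and $p_{2t}\le p_t^2$.
Let $W$ be the number of members of $E^1_t(A)$ contained in the error, and put $\mu=\Ex W=Le(C)p_t$.
Two distinct members in the same block have a union of size at least $t+1$, and members in different blocks are disjoint.
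Hence $\Ex W^2\le\mu(1+\mu+O(i/L))$.

If $W>0$, the error is uncorrectable by the monotone structure.
Conversely, an uncorrectable error is uncorrectable in some block, so either $W>0$ or some block contains $t+1$ of its points.
By the Cauchy--Schwarz inequality and the union bound, the fraction $\phi_i$ of errors of weight $i$ that are uncorrectable for $A$ satisfies
\[
\frac{\mu}{1+\mu+O(i/L)}\le\phi_i\le\mu\bigl(1+O(i/L)\bigr).
\]
The same holds for the fraction $\phi'_i$ for $A'$, with $\mu$ replaced by $\mu'\le\mu/(8K^2)$.

Let $i_0$ be the least weight for which $\mu\ge2K$.
Then $i_0=\Theta(L^{1-1/t})$, and $\mu\to2K$ at $i_0$.
For large $L$ and $t\le i\le i_0$,
\[
\phi_i\ge\frac{\mu}{4K},\qquad \phi'_i\le\frac{\mu}{4K^2},
\]
so $\phi_i\ge K\phi'_i$.
Finally, $1-\phi_{i_0}\le(1+o(1))/(2K+1)\le1/K$, and $\phi'_{i_0}\le\phi_{i_0}/K\le1/K$.
\end{IEEEproof}

\section{Concluding Remarks}

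For each fixed $d\ge3$, the weight distribution determines the number of uncorrectable errors of weight $t$ up to a factor whose worst-case order is $N^{1/(t+1)}$.
The upper bound from a best trial set is accurate up to the factor $\binom{2t-1}{t}$, and this factor cannot be reduced.
Some condition on the code, such as the one in~\cite{yf08}, is therefore necessary for asymptotically matching bounds of either kind.

Several questions remain open.
As a function of the length, the largest ratio $e(C)/e(C')$ for equal weight distributions is $\Omega(n^{1/2})$ by Theorem~\ref{th:pair}.
It is $O(n^{t/(t+1)})$ by Theorem~\ref{th:bound} and $e(C)\le\binom nt$, and we have not closed this gap.
We also do not know the exact exponent for genus $g\ge2$, or whether the ratio is unbounded for codes with the same Tutte polynomial.

\end{document}
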